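\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip}

\title{Bayesian bias reduction for heavy tails without an oracle:\\ thresholds that make the prior true}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A normal prior on the parameter $\delta$ of the extended Pareto distribution (EPD) gives an estimator of the extreme value index that compromises between the Hill and the EPD maximum likelihood estimators. Maribe, Verster and Beirlant (2016) found its limit law. The estimator is biased, and its best mean squared error (MSE) requires a prior variance matched to the unknown standardized bias at the threshold. We keep the prior fixed and select the threshold instead. Under the same second-order condition, and no other, a randomized rule makes the standardized bias converge in distribution to a prescribed law $\Pi$ on $(0,\infty)$. We prove that this is possible if and only if, for every $c>1$, $-\log\Pi([x,cx])$ is bounded by a polynomial in $x$ and $1/x$. With $\Pi$ as the prior, credible intervals for the index and for tail probabilities have exact asymptotic frequentist coverage, and the posterior mean is asymptotically unbiased. Its asymptotic MSE can be brought below the oracle value for the normal prior, and arbitrarily close to the variance of the Hill estimator.
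\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent observations from a Pareto-type distribution $F$, with order statistics $X_{1,n}\le\cdots\le X_{n,n}$. We want to estimate the extreme value index $\xi>0$ and small tail probabilities from the excesses $Y_{j,k}=X_{n-j+1,n}/X_{n-k,n}$, $j=1,\ldots,k$. Fitting a Pareto law to them gives the estimator of Hill (1975),
\[
H_{k,n}=\frac1k\sum_{j=1}^k\log Y_{j,k}.
\]
To describe its bias, Beirlant {\it et al.} (2009) use the class $\mathcal F(\xi,\tau)$ of distributions with
\begin{equation}\label{class}
\bar F(x)=1-F(x)=Cx^{-1/\xi}\bigl(1+\xi^{-1}\delta(x)\bigr),
\end{equation}
where $\delta$ eventually has a constant sign $\varsigma\in\{-1,1\}$ and $|\delta|$ is regularly varying with index $\tau<0$. They show that the quantile function then satisfies
\begin{equation}\label{Q}
Q(1-1/x)=C^\xi x^\xi(1+a(x)),\qquad a(x)\sim\delta(Q(1-1/x)),
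\end{equation}
so that $|a|$ is regularly varying with index $\rho=\xi\tau$. We write $\mathcal F$ for the union of all these classes, and
\[
\Lambda_n(k)=\sqrt k\,|a(n/k)|,\qquad
\beta=\frac{\varsigma\rho}{1-\rho},\qquad
s^2=\frac{\xi^2(1-2\rho)(1-\rho)^2}{\rho^4}.
\]
Suppose that $k\to\infty$, $k/n\to0$ and $\Lambda_n(k)\to\lambda<\infty$. Then $\sqrt k(H_{k,n}-\xi)$ has the limit $\mathcal N(\beta\lambda,\xi^2)$. Maximum likelihood (ML) in the extended Pareto distribution (EPD)
\begin{equation}\label{EPD}
\bar G_{\xi,\delta,\tau}(y)=\{y(1+\delta-\delta y^\tau)\}^{-1/\xi},\qquad y>1,
\end{equation}
with $\tau$ estimated externally, gives the limit $\mathcal N(0,\xi^2+\beta^2s^2)$ instead.

Maribe {\it et al.} (2016) put a $\mathcal N(0,\mu/k)$ prior on $\delta$. Their theorem states that the linearized posterior mode of $\xi$, standardized in the same way, is asymptotically normal with
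\begin{equation}\label{old}
\text{mean }\ \beta\lambda\,\frac{s^2}{\mu+s^2}
\qquad\text{and variance }\ \xi^2+\beta^2s^2\Bigl(\frac{\mu}{\mu+s^2}\Bigr)^2 .
\end{equation}
The asymptotic mean squared error (MSE) is smallest at $\mu=\lambda^2$,\footnote{The 2016 preprint prints the minimizer with an extra factor $(1-\rho)^2$. We compare with the true minimum.} where it equals $\mathcal M(\lambda^2)$, with
\begin{equation}\label{oracle}
\mathcal M(v)=\xi^2+\beta^2\frac{vs^2}{v+s^2}.
\end{equation}
This is better than both the Hill and the EPD-ML estimator, but it is an oracle value, because $\lambda$ is unknown. For a fixed $\mu$ the MSE is unbounded in $\lambda$. Penalized likelihood and ridge regression versions of the method appear in Beirlant {\it et al.} (2019) and Buitendag {\it et al.} (2019).

More is known under stronger assumptions. When $a$ is asymptotically a multiple of $x^\rho$, the optimal $k$ can be estimated (Hall and Welsh, 1985; Drees and Kaufmann, 1998). In that subclass Caeiro {\it et al.} (2005) reach the MSE $\xi^2$, given an estimator of $\rho$ with error $o_p(1/\log n)$, which is usually obtained from a third-order condition. For interval estimation, Dombry {\it et al.} (2023) prove a Bernstein--von Mises theorem in the generalized Pareto model, with correct coverage when $\lambda=0$. Zhou (2026) obtains uniformly valid confidence sets by projecting out the bias, when the second-order term is a power with a remainder of smaller polynomial order.

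In this paper we assume only $F\in\mathcal F$, and we remove the need to know $\lambda$. We construct a random level $K$ for which $\Lambda_n(K)$ has a limit distribution chosen in advance, the same for every $F$. The prior is then the actual sampling distribution of the standardized bias. The bias in \eqref{old} becomes zero, $\mathcal M(\lambda^2)$ is replaced by at most $\mathcal M(v)$ with $v>0$ as small as we like, and credible intervals become confidence intervals. We also determine exactly for which priors this can be done.

Several ideas are borrowed. Choosing $k$ by sequential comparisons goes back to Lepski (1990) and Drees and Kaufmann (1998). Huber (2017) designed an estimator of a Bernoulli mean whose relative error has a known law, and our criterion is analogous to the polynomial bound of Keane and O'Brien (1994) for Bernoulli factories. Lower bounds for pointwise asymptotics in function classes were studied by Brown {\it et al.} (1997).

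Section 2 states the results, Section 3 constructs the threshold and Section 4 gives examples. The proofs are in the Appendix.

\section{Bayesian estimation of the EPD parameters at a random threshold}

A {\it rule} is a sequence of random integers $K=K_n\in\{1,\ldots,n-1\}$, computed from the sample and from auxiliary random numbers independent of it. It is {\it nonanticipating} if each event $\{K=k\}$ is determined by the auxiliary numbers and $X_{1,n},\ldots,X_{n-k,n}$. Deterministic sequences are examples.

Let $\hat\tau$ and $\hat\varsigma\in\{-1,1\}$ be consistent estimators of $\tau$ and $\varsigma$. Section 3 gives a pair that works throughout $\mathcal F$. We use the likelihood of $Y_{1,K},\ldots,Y_{K,K}$ under $\bar G_{\xi',\delta',\hat\tau}$, where primes distinguish parameters from true values. For a probability law $\Pi_0$ on $\mathbb R$ we take the independent priors
\begin{equation}\label{prior}
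\pi(\xi')\propto e^{-\xi'}/\xi',\qquad
\hat\varsigma\sqrt K\,\delta'\sim\Pi_0\ \text{ restricted to }[-K^{1/4},K^{1/4}].
\end{equation}
Apart from the place of truncation, $\Pi_0=\mathcal N(0,\mu)$ gives the prior of Maribe {\it et al.} (2016). Let $\hat\xi^{\mathcal B}_K$ be the posterior mean of $\xi'$, and put $\Xi_n=\sqrt K(\hat\xi^{\mathcal B}_K-\xi)$.

Up to a constant, the profile log-likelihood of $\delta$ is $K\ell(\delta)$, where
\begin{align*}
S(\delta)&=H_{K,n}+\frac1K\sum_{j=1}^K\log\bigl(1+\delta\{1-Y_{j,K}^{\hat\tau}\}\bigr),\\
\ell(\delta)&=\frac1K\sum_{j=1}^K\log\bigl(1+\delta\{1-(1+\hat\tau)Y_{j,K}^{\hat\tau}\}\bigr)-S(\delta)-\log S(\delta).
\end{align*}
So $W_n=-\hat\varsigma\sqrt K\,\ell'(0)/\ell''(0)$ is the standardized one-step ML estimator of $\delta$.

Let $u_n$ be the posterior probability of $\{\xi'\le\xi\}$. We call the posterior {\it calibrated} at $F$ if $(u_n,W_n)$ converges in distribution to a pair of independent variables, the first of which is uniform on $(0,1)$. Every interval between two posterior quantiles then has its nominal coverage in the limit, even conditionally on the limit of $W_n$.

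For $w\in\mathbb R$ let $\Pi_0^w(dx)\propto\exp\{-(x-w)^2/(2s^2)\}\Pi_0(dx)$, and let $m(w)$ be the mean of this law. Let $\mathcal Q_{\Pi_0}(\cdot\,|\,w)$ be the distribution function of $\xi N-\beta D$, where $N\sim\mathcal N(0,1)$ and $D\sim\Pi_0^w$ are independent.

{\bf Theorem 1.} {\it Let $F\in\mathcal F(\xi,\tau)$, and let $K$ be nonanticipating with $K\to_p\infty$, $K/n\to_p0$ and $\Lambda_n(K)\to_d\Lambda\sim\Pi$, a law on $[0,\infty)$. Let $N_1,N_2$ be standard normal, with $N_1,N_2,\Lambda$ independent, and put $W=\Lambda+sN_2$. Then, for every $\Pi_0$,
\begin{equation}\label{lim}
\bigl(\sqrt K(H_{K,n}-\xi),\ W_n,\ \Xi_n\bigr)\to_d
\bigl(\xi N_1+\beta\Lambda,\ W,\ \xi N_1+\beta\{\Lambda-m(W)\}\bigr).
\end{equation}
The posterior distribution function of $\sqrt K(\xi'-H_{K,n})$ is uniformly within $o_p(1)$ of $\mathcal Q_{\Pi_0}(\cdot\,|\,W_n)$. The posterior is calibrated at $F$ if and only if $\Pi_0=\Pi$.}

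For deterministic $K$ and $\Pi_0=\mathcal N(0,\mu)$ we have $\Lambda=\lambda$ and $m(w)=\mu w/(\mu+s^2)$. This gives \eqref{old} again, now for the exact posterior mean, and shows that this posterior is never calibrated. The question is therefore which laws $\Pi$ can be produced without knowing $F$. Our main result answers it.

{\bf Theorem 2.} {\it For a probability law $\Pi$ on $(0,\infty)$ the following are equivalent.
\begin{enumerate}
\item[(i)] For every $c>1$ there is $C<\infty$ such that
\begin{equation}\label{cond}
\Pi([x,cx])\ge\exp\{-C(x^C+x^{-C})\}\qquad\text{for all }x>0 .
\end{equation}
\item[(ii)] There is one nonanticipating rule $K$ such that, for every $F\in\mathcal F$, we have $K\to_p\infty$, $K/n\to_p0$ and $\Lambda_n(K)\to_d\Pi$.
\item[(iii)] For some pair $(\xi,\tau)$ there is a rule $K$, not necessarily nonanticipating, such that $\Lambda_n(K)\to_d\Pi$ for every $F\in\mathcal F(\xi,\tau)$.
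\end{enumerate}}

Asymptotic inversion of the regularly varying function $x/a^2(x)$ gives a real sequence $k_0=n^{-2\rho/(1-2\rho)+o(1)}$ with $\Lambda_n(k_0)\to1$. It has the order of the optimal level for the Hill estimator. With $\kappa=1/2-\rho$,
\begin{equation}\label{k0}
\Lambda_n(xk_0)\to x^\kappa\quad\text{locally uniformly in }x>0 .
\end{equation}
The rule we construct for (ii) satisfies $K/k_0\to_d\Lambda^{1/\kappa}$, so nothing is lost in the rate of convergence. Below, $E_\infty$ and $MSE_\infty$ denote the first and second moments of the limit law.

{\bf Corollary.} {\it Let $\Pi$ satisfy (i), and let $K$ be the rule of Section 3. The following hold for every $F\in\mathcal F$.
\begin{enumerate}
\item[(a)] With $\Pi_0=\Pi$ the posterior is calibrated. If $\Pi$ has finite variance $v$, then
\begin{equation}\label{new}
E_\infty(\Xi_n)=0,\qquad
MSE_\infty(\Xi_n)=\xi^2+\beta^2E\,\mathrm{Var}(\Lambda\,|\,W)\le\mathcal M(v).
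\end{equation}
\item[(b)] Let $\Pi_0=\mathcal N(0,\mu)$, and let $\Pi$ be the corresponding half-normal law. Then $MSE_\infty(\Xi_n)=\mathcal M(\mu)$, and equal-tailed credible intervals for $\xi$ have exact asymptotic coverage.
\item[(c)] Let $p_n=\bar F(x_n)$ with $np_n/k_0\to0$. The coverage statements in (a) and (b) also hold for $p_n$, using the posterior law of $p'=(K/n)\bar G_{\xi',\delta',\hat\tau}(x_n/X_{n-K,n})$.
\end{enumerate}}

Part (b) says that the normal prior, with any fixed $\mu$, attains the oracle value \eqref{oracle} at $\lambda^2=E\Lambda^2$. Part (a) replaces the second moment of $\Lambda$ by its variance. Given $\lambda>0$, take for $\Pi$ the gamma law with mean $\lambda$ and variance $v<\lambda^2$. Then \eqref{new} is strictly below $\mathcal M(\lambda^2)$. As $v\downarrow0$ it tends to $\xi^2$, while the limit law of $K/k$ concentrates at $1$, where $k$ is the deterministic level in \eqref{old}. In both (a) and (b) the MSE is strictly smaller than the values $\xi^2+\beta^2E\Lambda^2$ and $\xi^2+\beta^2s^2$ of the Hill and the one-step EPD-ML estimators at the same threshold.

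Conversely, suppose that a prior $\Pi_0$ on $(0,\infty)$ is calibrated at every $F\in\mathcal F$, under a nonanticipating rule with $K\to_p\infty$, $K/n\to_p0$ and $\Lambda_n(K)=O_p(1)$. Theorem 1, applied along subsequences, forces $\Lambda_n(K)\to_d\Pi_0$. So (i) describes exactly the priors on $(0,\infty)$ that such rules can calibrate.

\section{Implementation of the threshold}

Fix $\Pi$ satisfying (i), and let $\Psi$ be the distribution function of $\log\Lambda$ for $\Lambda\sim\Pi$. It is strictly increasing, so its quantile function $\Psi^{-1}$ is continuous. The auxiliary variables are $R\sim\Psi$ and $V,U_1,U_1',U_2,U_2',\ldots$, uniform on $(0,1)$, all independent.

{\it Pilot estimates.} Put $L(t)=\log X_{n-\lfloor t\rfloor,n}$ and $\Delta(t,q)=L(t)-2L(qt)+L(q^2t)$. With $k_1=\lfloor n/\log n\rfloor$, let
\[
\hat\xi=\frac{L(k_1)-L(2k_1)}{\log2},\qquad
\hat\rho=-\log_2\Bigl|\frac{\Delta(2k_1,2)}{\Delta(k_1,2)}\Bigr|,\qquad
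\hat\varsigma=\operatorname{sign}\Delta(k_1,2),
\]
and $\hat\tau=\hat\rho/\hat\xi$, $\hat\kappa=1/2-\hat\rho$. If these are undefined, or if $\hat\rho\ge0$, set $K=1$.

{\it Blocks.} Let $q=e^{1/(2\hat\kappa)}$ and $t_i=k_1q^{-2(i+V)}$. For $i\ge1$ define
\[
G_i=\frac{\hat\varsigma\sqrt{t_i}\,\Delta(t_i,q)}{\hat\xi\sqrt{1-q^{-2}}},\qquad
\hat c=\frac{(q^{-\hat\rho}-1)^2}{\hat\xi\sqrt{1-q^{-2}}},
\]
with $G_i=0$ if $t_i<1$. The statistic $G_i$ is approximately $\hat c\Lambda_n(t_i)$ plus standard normal noise, and $\Lambda_n(t_i)$ falls by a factor close to $e$ from one block to the next.

For $0<\epsilon\le1/2$, let $I(\epsilon)$ be the largest $j\ge0$ such that $G_1,\ldots,G_j$ are positive and
\begin{equation}\label{chain}
|\log(G_{i-1}/G_i)-1|\le\epsilon
\end{equation}
for $2\le i\le j$. For $B>0$, let $J=J(\epsilon,B)$ be the largest $i\le I(\epsilon)$ with $G_i\ge B$, if there is one. We estimate $\theta_n=\hat\kappa\log k_0$ by
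\[
\hat\theta(\epsilon,B)=\hat\kappa\log t_J-\log(G_J/\hat c).
\]

{\it The reference model.} Let $\nu_i=e^{-i-V}$ and $G_i=\nu_i+N_i$ for $i\in\mathbb Z$, with independent standard normal $N_i$. Define $I(\epsilon)$ and $J(\epsilon,B)$ as above, now requiring positivity and \eqref{chain} for all $i\le j$. Both are almost surely finite, since $N_i/\nu_i\to0$ as $i\to-\infty$ and $G_i<0$ infinitely often as $i\to\infty$. The counterpart of $\hat\theta(\epsilon,B)-\theta_n$ is
\[
Z(\epsilon,B)=\log(\nu_J/G_J).
\]
This model contains no unknown quantity.

{\it Tolerances.} For $r\ge0$ and $m=0,1,\ldots$ put
\[
\psi_\epsilon(r)=3\exp\bigl(-\epsilon^{-2}e^{r/(2\epsilon)-8}\bigr),\qquad
\chi_m(r)=\inf_{|y|\le r+2}\{\Psi(y+2^{-m-1})-\Psi(y)\}.
\]
By (i), $\chi_m(r)\ge\exp(-C_me^{C_mr})$ for some $C_m$. We can therefore fix a decreasing sequence $\epsilon_m\le2^{-m-2}$ with
\begin{equation}\label{eps}
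\psi_{\epsilon_m}(r)\le\chi_m(r+2)\qquad\text{for all }r\ge0 .
\end{equation}

{\it The rule.} Start from
\[
B_0=\lceil\hat c\rceil\,\epsilon_0^{-2}\exp\{4+|R|/(2\epsilon_0)\},\qquad y_0=R+\hat\theta(\epsilon_0,B_0).
\]
For $m=1,\ldots,n$ compute
\begin{equation}\label{rec}
\begin{aligned}
B_m&=\max(B_0,\epsilon_m^{-2}),\\
B_m'&=B_m\exp\bigl\{U_m+|y_{m-1}-\hat\theta(\epsilon_m,B_m)|/(2\epsilon_m)\bigr\},\\
d_m&=y_{m-1}-\hat\theta(\epsilon_m,B_m')+\epsilon_mU_m',\\
y_m&=y_{m-1}+\varphi_m(d_m)-d_m ,
\end{aligned}
\end{equation}
and set
\[
K=\max\bigl(1,\lfloor\exp(y_n/\hat\kappa)\rfloor\bigr).
\]
If $J(\epsilon_0,B_0)$ does not exist, set $K=1$. If an index $J$ needed in step $m\ge1$ does not exist, set $y_m=y_{m-1}$.

It remains to define the maps $\varphi_m$. Run the same recursion in the reference model, with $Z$ in place of $\hat\theta$ and with the integer $\lceil\hat c\rceil$ held fixed. Write $A_m$ and $D_m$ for the resulting values of $y_m$ and $d_m$, and put
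\[
\varphi_m(x)=\Psi^{-1}\bigl(P(D_m\le x)\bigr).
\]
The law of $D_m$ involves only $\varphi_1,\ldots,\varphi_{m-1}$, so this is an inductive definition. The maps depend only on $\Pi$ and $\lceil\hat c\rceil$.

Each step measures the current error more precisely and moves its law closer to $\Psi$. We shall prove that $|\varphi_m(x)-x|\le3\cdot2^{-m}$ for every $x$. Late steps rely on blocks so far from the threshold that the slowly varying part of $a$ may spoil them, but this bound makes them harmless. That is why no third-order condition is needed.

\section{Examples}

Condition (i) holds for the half-normal, gamma, inverse gamma, lognormal and half-Cauchy laws. It also holds for any mixture that gives positive weight to one of them. It fails for a point mass and for every other law whose support is not all of $(0,\infty)$. Full support is not enough: the Gompertz law, with tail function $\exp(1-e^x)$, violates \eqref{cond}.

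The table gives $MSE_\infty/\xi^2$ when $E\Lambda^2=s^2$, the case in which the Hill and EPD-ML estimators are equally good. The rows $\rho=-1$ and $\rho=-0.75$ correspond to the Fr\'echet and Burr distributions studied by Maribe {\it et al.} (2016). The oracle column is also the value attained in Corollary (b). The last two columns are the bounds \eqref{new}, rounded upwards. All entries come from the formulas, not from simulation.

\begin{center}
\begin{tabular}{ccccc}
\hline
$\rho$ & Hill, EPD-ML & oracle \eqref{oracle} & half-normal prior & gamma prior, shape 24\\
\hline
$-1$ & 4.00 & 2.50 & $\le1.80$ & $\le1.12$\\
$-0.75$ & 5.44 & 3.22 & $\le2.19$ & $\le1.18$\\
$-0.5$ & 9.00 & 5.00 & $\le3.14$ & $\le1.31$\\
\hline
\end{tabular}
\end{center}

The same values apply to tails such as $x^{-1/\xi}(1+x^\tau\log x)$, for which $a$ is not asymptotically a power. The loggamma distribution lies outside $\mathcal F$ and is not covered.

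\section{Conclusion}

The second-order condition alone is enough to give the standardized bias any limit law that satisfies (i), and no other law on $(0,\infty)$. With that law as the prior, the EPD posterior is calibrated, and its mean is asymptotically unbiased. Its MSE can be made as close as desired to the variance of the Hill estimator.

Like \eqref{old}, these are limits for a fixed $F$, and they compare estimators at a common threshold. The extra information comes from the observations below that threshold, and coverage is averaged over those observations and over the randomization. The constants in Section 3 were chosen for the proof. Tuning them for moderate sample sizes remains to be done.

\section*{References}
{\small
Beirlant, J., Joossens, E. and Segers, J. (2009). Second-order refined peaks-over-threshold modelling for heavy-tailed distributions. {\it J. Statist. Plann. Inference} 139, 2800--2815.

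Beirlant, J., Maribe, G. and Verster, A. (2019). Using shrinkage estimators to reduce bias and MSE in estimation of heavy tails. {\it REVSTAT} 17, 91--108.

Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). {\it Regular Variation}. Cambridge University Press.

Brown, L.D., Low, M.G. and Zhao, L.H. (1997). Superefficiency in nonparametric function estimation. {\it Ann. Statist.} 25, 2607--2625.

Buitendag, S., Beirlant, J. and de Wet, T. (2019). Ridge regression estimators for the extreme value index. {\it Extremes} 22, 271--292.

Caeiro, F., Gomes, M.I. and Pestana, D. (2005). Direct reduction of bias of the classical Hill estimator. {\it REVSTAT} 3, 113--136.

Dombry, C., Padoan, S.A. and Rizzelli, S. (2023). Asymptotic theory for Bayesian inference and prediction: from the ordinary to a conditional Peaks-Over-Threshold method. arXiv:2310.06720.

Drees, H. and Kaufmann, E. (1998). Selecting the optimal sample fraction in univariate extreme value estimation. {\it Stochastic Process. Appl.} 75, 149--172.

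Hall, P. and Welsh, A.H. (1985). Adaptive estimates of parameters of regular variation. {\it Ann. Statist.} 13, 331--341.

Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution. {\it Ann. Statist.} 3, 1163--1174.

Huber, M. (2017). A Bernoulli mean estimate with known relative error distribution. {\it Random Structures Algorithms} 50, 173--182.

Keane, M.S. and O'Brien, G.L. (1994). A Bernoulli factory. {\it ACM Trans. Model. Comput. Simul.} 4, 213--219.

Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. {\it Theory Probab. Appl.} 35, 454--466.

Maribe, G., Verster, A. and Beirlant, J. (2016). Reducing bias and MSE in estimation of heavy tails: a Bayesian approach. arXiv:1606.05687.

Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
}

\section{Appendix}

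Write $X_{n-j,n}=Q(1-1/T_j)$, where $T_0>\cdots>T_{n-1}$ is an ordered standard Pareto sample. By R\'enyi's representation, $\log T_j=\sum_{i=j+1}^n\mathcal E_i/i$ with independent standard exponential $\mathcal E_i$. Put $b=\log(1+a)$. From \eqref{Q} and Kolmogorov's maximal inequality,
\begin{equation}\label{rep}
\log X_{n-j,n}=\xi\log(CT_j)+b(T_j),\qquad
\sup_{j\ge l}|\log(jT_j/n)|=O_p(l^{-1/2}).
\end{equation}
We also use the uniform convergence theorem (Bingham {\it et al.}, 1987, Theorem 1.5.2): as $x\to\infty$, $b(xy)/a(x)\to y^\rho$ uniformly for $y$ bounded away from $0$.

\subsection*{Derivation of Theorem 1}

{\it The score.} Because $K$ is nonanticipating, given $(K,T_K)$ the variables $z_j=\log(T_{j-1}/T_K)$, $j\le K$, form an ordered standard exponential sample. Let $\langle\cdot\rangle$ denote an average over $j\le K$. Put
\[
\lambda_n=\sqrt K\,a(T_K),\qquad
\Gamma_n=\sqrt K(\langle z\rangle-1),\qquad
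\mathbb E_n(t)=\sqrt K\Bigl(\langle e^{t\xi z}\rangle-\frac1{1-t\xi}\Bigr).
\]
By \eqref{rep}, $\lambda_n=\varsigma\Lambda_n(K)+o_p(1)$. The pair $(\Gamma_n,\mathbb E_n(\tau))$ is asymptotically centred normal and independent of $\lambda_n$. Its variances are $1$ and $\rho^2/\{(1-2\rho)(1-\rho)^2\}$, and its covariance is $\rho/(1-\rho)^2$. The integral of $\mathbb E_n'(t)^2$ over $[2\tau,\tau/2]$ has bounded expectation, so $\mathbb E_n(\hat\tau)=\mathbb E_n(\tau)+o_p(1)$ by the Cauchy--Schwarz inequality.

Uniformly in $j$, we have $\log Y_{j,K}=\xi z_j+a(T_K)\{e^{\rho z_j}-1+o_p(1)\}$. Write $H=H_{K,n}$ and $E=\langle Y^{\hat\tau}\rangle$. The function $x\mapsto e^{tx}$ has a bounded second derivative on $x\ge0$, uniformly for $t\in[2\tau,\tau/2]$. Hence
\begin{align*}
\sqrt K(H-\xi)&=\xi\Gamma_n+\frac{\rho\lambda_n}{1-\rho}+o_p(1),\\
\sqrt K\Bigl(E-\frac1{1-\xi\hat\tau}\Bigr)&=\mathbb E_n(\tau)+\frac{\tau\rho\lambda_n}{(1-\rho)(1-2\rho)}+o_p(1).
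\end{align*}
Since $\ell'(0)=\{(1-H\hat\tau)E-1\}/H$, it follows that
\[
\xi\sqrt K\,\ell'(0)=\Bigl\{(1-\rho)\mathbb E_n(\tau)-\frac{\rho}{1-\rho}\Gamma_n\Bigr\}+\frac{\xi\lambda_n}{s^2}+o_p(1).
\]
The term in braces has variance $\xi^2/s^2$ and is uncorrelated with $\Gamma_n$. Next, $E\to_p1/(1-\rho)$ and $\langle Y^{2\hat\tau}\rangle\to_p1/(1-2\rho)$ give $S'(0)=1-E\to_p-\rho/(1-\rho)$ and
\[
\ell''(0)=\Bigl(1+\frac1H\Bigr)\langle(1-Y^{\hat\tau})^2\rangle
-\langle(1-(1+\hat\tau)Y^{\hat\tau})^2\rangle+\frac{(1-E)^2}{H^2}\to_p-\frac1{s^2}.
\]
This proves the convergence of the first two coordinates in \eqref{lim}.

{\it The posterior.} As $0<Y_{j,K}^{\hat\tau}\le1$ when $\hat\tau<0$, both $S''$ and $\ell'''$ are $O_p(1)$ uniformly on $|\delta|\le K^{-1/4}$. So the limits of $S'$ and $\ell''$ hold uniformly on that interval. By Skorokhod's representation it is enough to consider a deterministic sequence of data sets along which these limits hold, $K\to\infty$, $H\to\xi$, $\hat\varsigma=\varsigma$ and $W_n\to w$.

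Substitute $x=\varsigma\sqrt K\delta'$ and $g=KS(\delta')/\xi'$. The posterior of $(x,g)$ is the product of $\Pi_0$ and the gamma law with shape $K$ and scale $1$, reweighted by
\[
\mathbf 1\{|x|\le K^{1/4}\}\,e^{-\xi'}\exp[K\{\ell(\delta')-\ell(0)\}].
\]
Put $\gamma=\sqrt K(K/g-1)$. Under the gamma law, $\gamma$ is asymptotically standard normal and bounded in $L^2$. Uniformly in $|x|\le K^{1/4}$, Taylor's formula gives
\begin{align*}
K\{\ell(\delta')-\ell(0)\}&=(w/s^2+o(1))x-(1/s^2+o(1))x^2/2,\\
\sqrt K(\xi'-H)&=-(\beta+o(1))x+(\xi+o(1))\gamma .
\end{align*}
Thus the weight converges, locally uniformly in $(x,\gamma)$, to $e^{-\xi}\exp\{(wx-x^2/2)/s^2\}$. The weight times $1+|x|$ is uniformly bounded. Hence the posterior law of $(x,\gamma)$ converges weakly, and with its first moments, to $\Pi_0^w\otimes\mathcal N(0,1)$. This gives the third coordinate of \eqref{lim}. It also gives the uniform approximation of the posterior distribution function, because $\mathcal Q_{\Pi_0}$ is jointly continuous.

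{\it Calibration.} We now have $(u_n,W_n)\to_d(\mathcal Q_{\Pi_0}(-\xi N_1-\beta\Lambda\,|\,W),W)$. Given $W=w$, the variable $-\xi N_1-\beta\Lambda$ has distribution function $\mathcal Q_\Pi(\cdot\,|\,w)$. Both distribution functions are continuous and strictly increasing. So calibration holds if and only if they agree for almost every $w$. The normal characteristic function has no zeros and $\beta\ne0$, so they agree if and only if $\Pi_0^w=\Pi^w$, that is, $\Pi_0=\Pi$. \qed

\subsection*{Derivation of Theorem 2: (i) implies (ii)}

{\it Step 1: the error in the reference model.} Let $M_\epsilon=\sup\{\nu_i:|N_i|\ge\epsilon\nu_i/2\}$. Conditioning on $V$ gives $P(M_\epsilon\ge x)\le\sum_{j\ge0}\exp(-\epsilon^2x^2e^{2j}/8)$. Therefore
\begin{equation}\label{M}
P(M_\epsilon\ge x)\le3\exp(-\epsilon^2x^2/8),
\end{equation}
the bound being trivial when $\epsilon^2x^2<8$. We claim that almost surely, for all $B>0$ at once,
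\begin{equation}\label{path}
|Z(\epsilon,B)|>\epsilon\quad\Longrightarrow\quad M_\epsilon\ge B\exp\{|Z(\epsilon,B)|/(2\epsilon)-2\}.
\end{equation}
For $i\le J$ put $Z_i=\log(\nu_i/G_i)$. Then $|Z_i-Z_{i-1}|\le\epsilon$ by \eqref{chain}, and $Z_i\to0$ as $i\to-\infty$. Let $i\le J$ be the smallest index with $|Z_i|>\epsilon$. Then $|Z_i|\le2\epsilon\le1$, so $J-i\ge|Z_J|/\epsilon-2$. Also $|N_i|\ge(1-e^{-\epsilon})\nu_i\ge\epsilon\nu_i/2$. Using \eqref{chain} again,
\[
M_\epsilon\ge\nu_i\ge G_i/e\ge Be^{(J-i)/2-1},
\]
which proves \eqref{path}.

We deduce that the pair $(A,A')=(R,A_0)$ for $m=0$, and the pair $(A,A')=(A_{m-1},D_m)$ for $m\ge1$, satisfy
\begin{equation}\label{bad}
P\bigl(|A-A'|>2\epsilon_m,\ \max(|A|,|A'|)\ge r\bigr)\le\psi_{\epsilon_m}(r),\qquad r\ge0 .
\end{equation}
Write $\epsilon=\epsilon_m$. By \eqref{M} it suffices to show that the event implies $M_\epsilon^2\ge\epsilon^{-4}e^{r/(2\epsilon)-5}$. For $m=0$ this follows from \eqref{path} and the definition of $B_0$, since $A_0=R+Z(\epsilon,B_0)$.

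For $m\ge1$ put $Z=Z(\epsilon,B_m)$ and $Z'=Z(\epsilon,B_m')$, so that $A'=A-Z'+\epsilon U_m'$. On the event, $|Z'|>\epsilon$, and we have
\[
M_\epsilon\ge\epsilon^{-2}\exp\Bigl\{\frac{|A-Z|+|Z'|}{2\epsilon}-2\Bigr\},\qquad
M_\epsilon\ge\epsilon^{-2}\exp\Bigl\{\frac{|Z|}{2\epsilon}-2\Bigr\}.
\]
The first inequality is \eqref{path} for $B_m'$. The second follows from \eqref{path} if $|Z|>\epsilon$, and from the first if $|Z|\le\epsilon$. Multiplying them and using $|A|+|Z'|\ge r-\epsilon$ proves \eqref{bad}.

{\it Step 2: the law of $A_m$ tends to $\Psi$.} Call a variable $A$ {\it $h$-close} if
\[
\Psi(y-h)\le P(A\le y)\le\Psi(y+h)\qquad\text{for all }y .
\]
Let $\eta=2^{-m-1}$. We use the following comparison. If $A$ is $h$-close with $h\le1$, and
\begin{equation}\label{comp}
P\bigl(|A-A'|>\eta,\ \max(|A|,|A'|)\ge r\bigr)\le\chi_m(r)\qquad\text{for all }r\ge0,
\end{equation}
then $A'$ is $(h+2\eta)$-close. Indeed, if $y$ lies between $A$ and $A'$ then $\max(|A|,|A'|)\ge|y|$, so
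\begin{align*}
P(A'\le y)&\le\Psi(y+\eta+h)+\chi_m(|y|)\le\Psi(y+h+2\eta),\\
P(A'\le y)&\ge\Psi(y-\eta-h)-\chi_m(|y|)\ge\Psi(y-h-2\eta).
\end{align*}
Since $2\epsilon_m\le\eta$ and $\chi_m$ is nonincreasing, \eqref{eps} shows that the pairs in \eqref{bad} satisfy \eqref{comp}.

We prove by induction that $A_m$ is $2^{-m}$-close. For $m=0$ this holds because $R$ is $0$-close. If it holds for $m-1$, the comparison shows that $D_m$ is $3\cdot2^{-m}$-close. As $\Psi^{-1}(\Psi(y))=y$, the map $\varphi_m$ is finite everywhere and
\begin{equation}\label{move}
|\varphi_m(x)-x|\le3\cdot2^{-m}\qquad\text{for all }x .
\end{equation}
The term $\epsilon_mU_m'$ makes the law of $D_m$ continuous. So $\varphi_m$ is continuous and $\varphi_m(D_m)$ is $0$-close.

The pair $(\varphi_m(D_m),A_m)$ is obtained from $(D_m,A_{m-1})$ by adding the same quantity to both coordinates, and this quantity is at most $2$ in absolute value. By \eqref{bad} and \eqref{eps}, the probability in \eqref{comp} for this pair is at most $\psi_{\epsilon_m}((r-2)_+)\le\chi_m(r)$. The comparison with $h=0$ shows that $A_m$ is $2^{-m}$-close, completing the induction.

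{\it Step 3: the blocks converge to the reference model.} Since $n/k_1\sim\log n$, we have $k_1^{-1/2}=o(a(n/k_1))$. By \eqref{rep},
\[
\Delta(t,2)=a(n/t)\{(2^{-\rho}-1)^2+o_p(1)\}\qquad\text{for }t=k_1,\,2k_1,
\]
and all the pilot estimators are consistent. Let $c>0$ be the limit of $\hat c$.

We condition on $(T_j)_{j\ge k_1}$, which determines the pilot estimators and is independent of $(\mathcal E_j)_{j\le k_1}$. Passing to subsequences, we may treat the pilot estimators as constants converging to their targets, with $k_1T_{k_1}/n\to1$, $\hat\varsigma=\varsigma$ and $\lceil\hat c\rceil$ fixed. Define an integer $i_n$ and $V_n\in[0,1)$ by
\begin{equation}\label{centre}
c\,(t_i/k_0)^{\hat\kappa}=e^{-(i-i_n)-V_n}\qquad\text{for all }i .
\end{equation}
Then $V_n$ is uniform, being a shift of $V$ modulo $1$, and $i_n\to\infty$. Put $\nu_{n,i}=c\Lambda_n(t_i)$ and
\[
N_{n,i}=\frac{\varsigma\sqrt{t_i}}{\sqrt{1-q^{-2}}}
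\Bigl(\sum_{t_i<j\le qt_i}\frac{\mathcal E_j}{j}-\sum_{qt_i<j\le q^2t_i}\frac{\mathcal E_j}{j}\Bigr).
\]
Fix an integer $l$. On the range $1\le i\le i_n+l$, both $t_i$ and $n/t_i$ tend to infinity uniformly. By \eqref{rep} and the uniform convergence theorem, uniformly on this range,
\begin{equation}\label{G}
G_i=(1+o_p(1))\nu_{n,i}+(1+o(1))N_{n,i},\qquad \nu_{n,i-1}/\nu_{n,i}\to e .
\end{equation}
Given $V$, the $N_{n,i}$ are independent, with means $o(1)$ and variances $1+o(1)$. They are asymptotically standard normal by Lyapunov's theorem, uniformly in $V$. By \eqref{k0}, $\nu_{n,i_n+i}=e^{-i-V_n}(1+o(1))$ for fixed $i$. So the finite-dimensional laws of $(V_n,(G_{i_n+i})_i)$ converge to those of the reference model.

For large $n$, \eqref{G} also gives $\nu_{n,i}\ge2^{i_n-i}/3$ for $1\le i\le i_n$. By Chebyshev's inequality,
\[
P\bigl(|N_{n,i}|>\epsilon\nu_{n,i}/10\text{ for some }1\le i\le i_n-l\bigr)=O(\epsilon^{-2}4^{-l}).
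\]
Outside this event and one of probability $o(1)$, \eqref{G} implies $I(\epsilon)\ge i_n-l$. When that inequality holds, $\min(I(\epsilon)-i_n,l)$ is a function of $(G_{i_n+i})_{|i|\le l}$, and this function is almost surely continuous under the limit law. Letting $l\to\infty$, we find that
\[
\bigl(V_n,\ (G_{i_n+i})_{i\in\mathbb Z},\ (I(\epsilon_m)-i_n)_{m\ge0}\bigr)
\]
converges in distribution, in the product topology, to its reference version. Undefined coordinates are set to $0$ here.

Take a Skorokhod representation independent of $R$ and the $U_m,U_m'$. Suppose that $B^{(n)}\to B$, where $B>0$ differs from every limiting $G_i$. Then $J(\epsilon_m,B^{(n)})-i_n$ eventually equals its reference value, and \eqref{centre} gives
\[
\hat\theta(\epsilon_m,B^{(n)})-\theta_n\to Z(\epsilon_m,B).
\]
All levels used in the reference recursion have this property almost surely: $B_0$ and $B_m$ are independent of the $G_i$, and $B_m'$ contains the independent factor $e^{U_m}$. Since the $\varphi_m$ are continuous, induction in \eqref{rec} gives
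\begin{equation}\label{ym}
y_m-\theta_n\to_d A_m\qquad\text{for each fixed }m .
\end{equation}

{\it Step 4: the rule $K$.} By \eqref{move}, $|y_n-y_m|\le3\cdot2^{-m}$ for $m\le n$, whatever the data. With \eqref{ym} and Step 2, this gives $y_n-\theta_n\to_d\log\Lambda$. The limit is the same for every subsequence and every value of $\lceil\hat c\rceil$, so the convergence holds unconditionally. Hence $K/k_0\to_d\Lambda^{1/\kappa}$. In particular $K\to_p\infty$ and $K/n\to_p0$, and $\Lambda_n(K)\to_d\Pi$ by \eqref{k0}.

Finally, we check that $K$ is nonanticipating. The $G_i$ decrease for $i\le I(\epsilon)$, so the event $\{J(\epsilon,B)=j\}$ is decided by $G_1,\ldots,G_{j+1}$. Let $J_0=J(\epsilon_0,B_0)$. Every later step uses $\epsilon\le\epsilon_0$ and $B\ge B_0$, and hence an index $J\le J_0$. So the whole computation reads only order statistics $X_{n-j,n}$ with $j\ge\lfloor t_{J_0+1}\rfloor$. Since $G_{J_0}\ge B_0\ge\hat c\,e^{4+R}$,
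\[
y_n\le y_0+3\le\hat\kappa\log t_{J_0}-1=\hat\kappa\log t_{J_0+1}.
\]
Thus $K\le\lfloor t_{J_0+1}\rfloor$ whenever $K\ge2$. This gives the required property for $\{K=k\}$ with $k\ge2$, and for $\{K=1\}$ by taking complements. \qed

\subsection*{Derivation of Theorem 2: (iii) implies (i)}

That (ii) implies (iii) is trivial, so this part completes the proof. Let $(\xi,\tau)$ and $K$ be as in (iii).

{\it A family of distributions.} Let $\mathcal U$ be the set of continuous functions $u$ on $[0,\infty)$ that vanish at infinity and satisfy $\|u\|_\infty\le|\tau|/2$. It is a complete metric space. Put
\[
g_u(z)=\exp\Bigl(\tau z+\int_0^zu\Bigr),\qquad
\bar F_u(e^z)=\exp\{-z/\xi-1+g_u(z)\},\qquad z\ge0,
\]
and $g_u=1$ on $(-\infty,0)$. Under $F_u$, the hazard rate of $\log X$ is $h_u=1/\xi+(|\tau|-u)g_u\ge1/\xi$. We have $F_u\in\mathcal F(\xi,\tau)$, with $C=e^{-1}$ and $\delta(x)\sim\xi g_u(\log x)$.

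Solving for the quantile function gives $a(x)=\exp\{\xi g_u(\log Q(1-1/x))\}-1$. This function is positive and decreasing, and is asymptotic to $\xi g_u(\xi\log x-\xi)$. Tightness of $\Lambda_n(K)$ therefore forces $K/n\to_p0$. Define
\[
z(k)=\xi\log(n/k)-\xi,\qquad L_{n,u}(k)=\log\{\xi\sqrt k\,g_u(z(k))\}.
\]
The function $L_{n,u}$ is continuous and strictly increasing in $k$. Under $F_u$ we have $L_{n,u}(K)\to_d\log\Lambda$, for every $u\in\mathcal U$. Write $P_u$ and $E_u$ for probability and expectation under $F_u$, including the randomization.

{\it A category argument.} Fix $h>0$ and a point $y_*$ in the support of $\log\Lambda$. Choose a continuous $f:\mathbb R\to[0,1]$, supported in $[y_*-h,y_*+h]$, with $Ef(\log\Lambda)=2\eta>0$. For fixed $n$, the map $u\mapsto E_uf(L_{n,u}(K))$ is continuous, by Scheff\'e's lemma and because $K$ takes finitely many values. The sets
\[
\mathcal U_N=\{u\in\mathcal U:E_uf(L_{n,u}(K))\ge\eta\text{ for all }n\ge N\}
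\]
are thus closed, and they cover $\mathcal U$. By Baire's theorem one of them has nonempty interior. Functions of norm below $|\tau|/2$ are dense in $\mathcal U$. So there are $N$, $u$ and $\varrho>0$ such that $u+w\in\mathcal U_N$ for every continuous, compactly supported $w$ with $\|w\|_\infty\le\varrho$.

{\it A perturbation.} Fix $y\in\mathbb R$. For large $n$, define the real number $k_*$ by $L_{n,u}(k_*)=y_*+h+|y|$. Then $k_*/n\to0$, so $z_*=z(k_*)\to\infty$. Put $l=2(1+|y|)/\varrho$. Let $w$ be the tent function on $[z_*-l,z_*]$ with integral $-y$, and set $v=u+w\in\mathcal U_N$. Then
\[
g_v=g_u\text{ on }(-\infty,z_*-l],\qquad g_v=e^{-y}g_u\text{ on }[z_*,\infty),\qquad |\log(g_v/g_u)|\le|y|\text{ everywhere}.
\]
The event $\Omega_n=\{|L_{n,v}(K)-y_*|\le h\}$ has $P_v(\Omega_n)\ge\eta$. On $\Omega_n$ we have $L_{n,u}(K)\le y_*+h+|y|$, so $K\le k_*$ and $L_{n,u}(K)=L_{n,v}(K)+y$. Therefore
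\begin{equation}\label{incl}
\Omega_n\subset\{|L_{n,u}(K)-y_*-y|\le h\}.
\end{equation}

The Kullback--Leibler divergence of $P_v$ from $P_u$ is
\[
\mathrm{KL}=n\int_0^\infty\bar F_v(e^z)\Bigl(h_v\log\frac{h_v}{h_u}-h_v+h_u\Bigr)dz
\le n\xi\int_{z_*-l}^\infty e^{-z/\xi}(h_v-h_u)^2\,dz .
\]
On the last range of integration,
\[
|h_v-h_u|\le3|\tau|e^{|y|}g_u\le3|\tau|e^{|y|+2|\tau|l}g_u(z_*).
\]
Moreover $ne^{-z_*/\xi}=ek_*$ and $\xi^2k_*g_u(z_*)^2=e^{2(y_*+h+|y|)}$. As $l$ is linear in $|y|$, we obtain $\mathrm{KL}\le C_1e^{C_1|y|}$, where $C_1$ depends on neither $n$ nor $y$.

The data processing inequality gives $P_v(\Omega_n)\log\{1/P_u(\Omega_n)\}\le\mathrm{KL}+\log2$. By \eqref{incl} and the portmanteau theorem for closed sets,
\[
P(|\log\Lambda-y_*-y|\le h)\ge\limsup_nP_u(\Omega_n)\ge\exp\{-(C_1e^{C_1|y|}+\log2)/\eta\}.
\]
Since $y$ is arbitrary, this gives \eqref{cond} with $c=e^{2h}$. \qed

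\subsection*{Derivation of the Corollary}

(a) Calibration follows from Theorems 1 and 2. Here $m(W)=E(\Lambda\,|\,W)$, so \eqref{lim} gives the two equalities in \eqref{new}. The best affine predictor of $\Lambda$ from $W$ has mean squared error $vs^2/(v+s^2)$, which gives the inequality.

(b) The limit of $\Xi_n$ is $\xi N_1+\beta(s^2\Lambda-\mu sN_2)/(\mu+s^2)$. Because $(N_1,N_2)$ is symmetric, the law of its absolute value does not change if $\Lambda$ is given an independent random sign. After that change $\Lambda\sim\mathcal N(0,\mu)$, and the limit is $\mathcal N(0,\mathcal M(\mu))$. By Theorem 1, this is also the limiting posterior law of $\sqrt K(\xi'-\hat\xi_K^{\mathcal B})$. Both claims follow.

(c) Put $r_n=\log\{K/(np_n)\}$. Since $\log(K/k_0)=O_p(1)$, we have $r_n\to_p\infty$. By \eqref{Q} and regular variation, $\delta(x_n)\sim a(1/p_n)=O(k_0^{-1/2})$. So \eqref{class} and \eqref{rep} give
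\[
\log(x_n/X_{n-K,n})=\xi r_n+O_p(K^{-1/2}).
\]
Under the joint law of the data and a posterior draw, $\xi'-\xi$ and $\delta'$ are $O_p(K^{-1/2})$, by the derivation of Theorem 1. Then \eqref{EPD} gives $\log(p'/p_n)=r_n(1-\xi/\xi')+O_p(K^{-1/2})$, that is,
\[
\frac{\xi\sqrt K}{r_n}\log\frac{p'}{p_n}=\sqrt K(\xi'-\xi)+o_p(1).
\]
The limiting posterior law has no atoms. So the posterior probability of $\{p'\le p_n\}$ is $u_n+o_p(1)$, and the coverage statements carry over. \qed

\end{document}
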